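# Nonparametric Learning of Markov Tree Structures: The Optimal Error Exponent and Its Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider learning the tree structure of a continuous distribution that has no known parametric form and no smoothness. Under a moment condition, we find the exact error exponent of the Chow-Liu algorithm applied to binned ranks. No estimator that is consistent for the best tree approximation has a larger exponent at any distribution. For Markov trees we solve the resulting variational problem, which is non-convex as posed. The dominant error always exchanges two node pairs that share a node, and its rate is the value of a convex program resembling the random coding exponent. A singular-value formula gives the exponent within a factor of two in every regime. On Gaussian trees the exponent equals that of the Gaussian maximum-likelihood estimator and is minimax, so knowledge of Gaussianity brings no gain. Over finite alphabets the convex program is a lower bound, and computing the exact exponent is NP-hard.

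**Index Terms**—Chow-Liu algorithm, convex duality, error exponent, large deviations, nonparametric structure learning.

## I. Introduction

A Markov tree describes the dependence among $d$ variables by $d-1$ pairwise relations. Chow and Liu [2] showed that the best such description is the maximum-weight spanning tree (MWST) whose weights are the pairwise mutual informations. Their algorithm replaces the weights by estimates, and it fails only when two estimates appear in the wrong order.

Tan, Anandkumar, Tong and Willsky [1] determined the exponential rate at which the failure probability decays over a finite alphabet. A companion paper [3] treats Gaussian trees. In both, the learner must know a finite-dimensional family containing the truth. In both, the exponent is the value of a non-convex problem, which is made explicit only through an approximation in a very noisy regime. The paper [1] also asks whether the Chow-Liu exponent is the best possible.

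We study what happens when the parametric model is removed. Mutual information is then a discontinuous functional, and the contraction principle used in [1] does not apply. Does the error probability still have an exact exponent? Is that exponent optimal, and can it be computed? How much is lost by not knowing the model? We show that the nonparametric problem has a simpler solution than the finite one, and that on Gaussian trees nothing is lost.

### A. Main Contributions

The estimator sorts each coordinate into $m$ bins of equal frequency and runs the Chow-Liu algorithm on the bin labels. Any choice with $m\to\infty$ and $m^2=o(n)$ is allowed, where $n$ is the number of samples. There are four contributions.

First, we find the exact exponent $K_P$, whether or not $P$ is Markov on a tree. We prove that it is the largest exponent achieved at $P$ by any consistent estimator (Theorem 6).

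Second, when $P$ is Markov on a tree, we prove that

$$
K_P=\min_{x-y-z}\ \sup_{0<\lambda<1}\ \sup_V\ -\log\int\!\left[\int\!\left(\int \frac{p(x,y,z)}{V(z|y)^{\lambda}}\,dy\right)^{\frac1{1-\lambda}}\!dz\right]^{1-\lambda}\!dx. \tag{1}
$$

The minimum is over paths of length two, and $V$ ranges over conditional densities (Theorem 7). The integral is convex in $V$, and the remaining problem is concave in $\lambda$. From this we obtain an error bound valid in all dimensions (Theorem 8) and a closed form within a factor of two (Theorem 9).

Third, on every Gaussian tree, $K_P$ equals the exponent found in [3] for the Gaussian maximum-likelihood estimator. The rank estimator also attains the minimax exponent over Gaussian trees, among all estimators (Theorem 11).

Fourth, we return to finite alphabets. The convex program is always a lower bound there, and it is exact under a simple condition. In general the exponent of [1] is NP-hard to compute (Theorem 13).

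Two ideas drive the proofs. For continuous variables, mutual information can be added to one node pair at a divergence cost of one nat per nat, without affecting any other pair. This confines the Lagrange multiplier of the crossover constraint to $[0,1]$. On that interval the Lagrangian turns out to be convex.

Consistency here means recovery of the best tree approximation, also for distributions that are not trees. This is the usual nonparametric requirement [7]. We do not claim pointwise optimality among estimators that are consistent only on trees.

### B. Related Work

The closest works are [1] and [3], from which we take the reduction of tree errors to crossover events. That the dominant crossover is local was shown in [3] for the *approximate* Gaussian exponent, and by Tandon, Tan and Zhu [4] for homogeneous zero-field Ising trees.

For nonparametric trees, Liu *et al.* [5], [6] obtained structure recovery and concentration bounds for Hölder densities bounded away from zero. Györfi, Kontorovich and Weiss [7] proved almost sure recovery when the mutual informations are finite, and a polynomial error bound for Lipschitz densities. Chatterjee and Vidyasagar [8] used a rank correlation to recover trees from logarithmically many samples under separation conditions. None of these works identifies the exact or the optimal exponent.

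Several tools have earlier sources. The converse uses Bahadur's change of measure [9]. Counting types on $o(n)$ cells is due to Tusnády [10] and Barron [11]. A multiplier in $[0,1]$ arising from a positive part is familiar from random coding [12]. The chain-rule identity in (14) was used for Chow-Liu by Bhattacharyya *et al.* [13]. The formula in Section VI is a conditional version of one of Lapidoth and Pfister [14].

### C. Paper Outline

Sections II and III describe the model and the estimator. Section IV finds the crossover rate, and Section V the error exponent. Section VI gives closed-form approximations. Sections VII and VIII treat Gaussian and discrete distributions, and Section IX concludes. The longer proofs are in the appendices.

## II. System Model and Problem Statement

### A. Distributions and Standard Facts

Let $\mathbf x=(x_1,\dots,x_d)\sim P$, with $d\ge3$ and continuous marginal distribution functions. Applying these functions coordinatewise changes no rank, divergence or mutual information. We therefore take the marginals to be uniform on $[0,1]$ in the analysis. We assume that $P$ then has a density $p$, its *copula density*. Vector-valued nodes are also covered, after a fixed Borel injection into $\mathbb R$.

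Logarithms are natural and densities are written in lower case. For a node pair $e$, $I(Q_e)$ is the mutual information of the marginal $Q_e$. Put

$$
\mathcal D=\{Q:D(Q\|P)<\infty\},\qquad \mathcal N=\{Q\ll P:\log(dQ/dP)\text{ is bounded}\}.
$$

For $L$ a power of two, $I^L(Q_e)$ is the mutual information after each coordinate is quantized into $L$ equal intervals. We use four standard facts.

**(F1)** [15] For $Q\in\mathcal D$ and measurable $g$,

$$
\mathbb E_Q\,g\le D(Q\|P)+\log \mathbb E_P\,e^g. \tag{2}
$$

For every $Q$, $D(Q\|P)$ is the supremum of $\mathbb E_Qf$ over continuous $f$ with $\mathbb E_Pe^f\le1$. The sublevel sets of $D(\cdot\|P)$ are weakly compact.

**(F2)** If $D(Q\|P)<\infty$ and $Q^n(A_n)\ge1/2$, then $P^n(A_n)\ge e^{-nD(Q\|P)-o(n)}$. This follows from the law of large numbers for the log-likelihood ratio.

**(F3)** [16] $I^L(Q_e)\uparrow I(Q_e)$ as $L\to\infty$, and likewise for quantized divergences. Each $I^L$ is weakly continuous at every $Q$ that has a density.

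**(F4)** [17] If finitely many real convex functions on a convex set have maximum at least $c$ everywhere, then some convex combination of them is at least $c$ everywhere.

### B. The Moment Condition

A *kernel* is a measurable function $U(t|s)\ge0$ on $[0,1]^2$ with $\int U(t|s)\,dt=1$. A *step kernel* is strictly positive and constant on the cells of some dyadic $L\times L$ grid.

**Definition 1 (Moment Condition).** $P$ satisfies the moment condition if, for all $i\ne j$ and $\lambda\in(0,1)$,

$$
M_{ij}(\lambda):=\sup_U\ \mathbb E_P\,U(x_j|x_i)^\lambda<\infty. \tag{3}
$$

We assume this condition throughout, unless stated otherwise. Hölder's inequality and its equality case give, for $g\ge0$,

$$
\sup_U\iint g(s,t)\,U(t|s)^\lambda\,dt\,ds=\int\Big(\int g(s,t)^{\frac1{1-\lambda}}dt\Big)^{1-\lambda}ds. \tag{4}
$$

Thus (3) says that Sibson's information [18] of every finite order is finite.

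By (4), $M_{ij}(\lambda)\le\int(\sup_t p_{ij}(s,t))^\lambda ds$. The condition therefore holds for every bounded copula density, however rough, and whenever $p_{ij}(s,t)\le C/(s(1-s))$. It also holds for Gaussians, where the supremum is at most $(1-\rho^2)^{-1/2}\exp(\Phi^{-1}(s)^2/2)$. For a Markov tree it suffices to check the edges, since Jensen's inequality gives $M_{ij}\le M_{kj}$ when $k$ is the neighbor of $j$ on the path to $i$.

We record two consequences. Taking $g=\lambda\log q(x_j|x_i)$ in (2) gives

$$
\lambda I(Q_{ij})\le\lambda\,\mathbb E_Q\log q(x_j|x_i)\le D(Q\|P)+\log M_{ij}(\lambda), \tag{5}
$$

so all pairwise informations are finite on $\mathcal D$. Also, every $Q\in\mathcal N$ satisfies the moment condition in its own copula coordinates. Indeed, if $C^{-1}\le dQ/dP\le C$, its kernels have the form $U(x_j|x_i)/q_j(x_j)$, and its constants are at most $C^2M_{ij}(\lambda)$.

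### C. Problem Statement

Let $T_P$, with edge set $\mathcal E_P$, be the MWST for the weights $I(P_e)$. We assume that it is unique. If $P$ is Markov on exactly one spanning tree, then $T_P$ is that tree [2]. For a non-edge $e'$, let $\mathrm{Path}(e')$ be the set of edges on the path joining its endpoints.

The learner observes $n$ independent samples $\mathbf x_1,\dots,\mathbf x_n$, with joint law $\mathbb P=P^n$, and outputs a tree. An estimator is *consistent near $P$* if, under every $Q\in\mathcal N$, it outputs an MWST of $Q$ with probability tending to one. We seek the best exponential rate of decay of the probability of missing $T_P$.

## III. Learning Tree Structures from Ranks

Fix integers $m=m_n\le n$ with $m\to\infty$ and $m^2/n\to0$. In each coordinate, put the observation of rank $R$ into bin $\lceil mR/n\rceil$. Let $\hat I_e$ be the empirical mutual information of the two bin labels of the pair $e$. The *rank Chow-Liu estimator* $\hat T$ is an MWST for the weights $\hat I_e$. It takes $O(d^2n+dn\log n)$ operations.

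We control upward deviations of $\hat I_e$ through the following objects.

**Definition 2 (Certificate).** Let $\lambda\in(0,1)$, let $f$ be bounded and measurable on $[0,1]^d$, and let $r$ be a probability density on $[0,1]$ bounded away from zero. The pair $(f,r)$ is a *$\lambda$-certificate for $(i,j)$* if

$$
\mathbb E_P\Big[e^{f(\mathbf x)}\Big(\frac{U(x_j|x_i)}{r(x_j)}\Big)^{\lambda}\Big]\le1\quad\text{for every kernel }U. \tag{6}
$$

**Lemma 1 (Upward Deviations).** *Every $\lambda$-certificate for $(i,j)$ satisfies*

$$
\mathbb E\exp\Big(\sum_{k=1}^n f(\mathbf x_k)+\lambda n\hat I_{ij}\Big)\le\Gamma_n\,e^{2m\|f\|_\infty},\qquad \Gamma_n:=(en^2)^{2m}\binom{n+m^2}{m^2}=e^{o(n)}. \tag{7}
$$

**Lemma 2 (Downward Deviations).** *If $\hat P$ is the empirical measure, then almost surely $\hat I_e\ge I^L(\hat P_e)-4L\log L/m$.*

**Lemma 3 (Existence of Certificates).** *Fix $\lambda$ and $r$ as in Definition 2. For every $Q\in\mathcal D$,*

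$$
D(Q\|P)-\lambda I(Q_{ij})-\lambda D(Q_j\|r)=\sup_f\ \mathbb E_Qf, \tag{8}
$$

*where $f$ ranges over continuous functions for which $(f,r)$ is a $\lambda$-certificate for $(i,j)$. Consequently:*

*(a) If $r$ is also allowed to vary, the supremum equals $D(Q\|P)-\lambda I(Q_{ij})$.*

*(b) If $Q^k\to Q$ weakly in $\mathcal D$ and $D(Q^k\|P)\to D(Q\|P)$, then $I(Q^k_e)\to I(Q_e)$ for every $e$.*

These three lemmas are proved in Appendix A.

## IV. Large Deviations for Empirical Mutual Information

As in [1], the *crossover event* of two distinct node pairs is $\mathcal C_{e,e'}=\{\hat I_{e'}\ge\hat I_e\}$. The next lemma has no counterpart over a finite alphabet.

**Lemma 4 (Information at Unit Cost).** *Let $Q\in\mathcal N$, let $e'$ be a node pair, and let $t>0$. There are $Q^N\in\mathcal N$ such that, as $N\to\infty$,*

$$
D(Q^N\|P)\to D(Q\|P)+t,\qquad I(Q^N_{e'})\to I(Q_{e'})+t,\qquad I(Q^N_e)\to I(Q_e)\ \ (e\ne e').
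$$

**Theorem 5 (Crossover Rate).** *For distinct pairs $e,e'$, the limit of $-\frac1n\log\mathbb P(\mathcal C_{e,e'})$ exists and equals*

$$
J_{e,e'}:=\inf_{Q\in\mathcal D}\Big\{D(Q\|P)+\big[I(Q_e)-I(Q_{e'})\big]^+\Big\}. \tag{9}
$$

*Moreover,*

$$
J_{e,e'}=\inf\big\{D(Q\|P):Q\in\mathcal N,\ I(Q_{e'})>I(Q_e)\big\}, \tag{10}
$$

*and $J_{e,e'}>0$ if $I(P_e)>I(P_{e'})$. Under every $Q\in\mathcal N$, $\hat I_e\to I(Q_e)$ in probability.*

*Proof:* (*Sketch*) Lemma 4 follows by multiplying $q$ by a rapidly oscillating function of the two variables in $e'$. It shows that (9) and (10) agree. Lemmas 1–3 bound the probability of a crossover with $\hat P$ near a given $Q$, and compactness combines these bounds. The matching lower bound is (F2). See Appendix B for the details. ∎

## V. Error Exponent for Structure Learning

### A. The Optimal Exponent

**Theorem 6 (Optimality of Rank Chow-Liu).** *The estimator $\hat T$ is consistent near $P$, and*

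$$
\lim_{n\to\infty}-\frac1n\log\mathbb P(\hat T\ne T_P)=K_P:=\min_{e'\notin\mathcal E_P}\ \min_{e\in\mathrm{Path}(e')}J_{e,e'}>0. \tag{11}
$$

*Every estimator $\tilde T$ that is consistent near $P$ satisfies $\limsup_n-\frac1n\log\mathbb P(\tilde T\ne T_P)\le K_P$.*

*Proof:* Consistency follows from Theorem 5. So does positivity, since uniqueness of $T_P$ gives $I(P_e)>I(P_{e'})$ for the pairs in (11). If none of their crossovers occurs, $T_P$ is the unique MWST for the estimated weights. The union bound then gives $\mathbb P(\hat T\ne T_P)\le e^{-nK_P+o(n)}$.

Conversely, let $(e,e')$ attain the minimum, and let $Q$ be feasible in (10). Replacing $e$ by $e'$ increases the $Q$-weight of $T_P$, so $T_P$ is not an MWST of $Q$. Hence $Q^n(\tilde T\ne T_P)\to1$. Apply (F2) and take the infimum over $Q$. This bound applies to $\hat T$ as well. ∎

**Remark 1.** Some moment condition is necessary. Suppose that (3) holds on the edges, but a non-edge $(i,j)$ of finite information has $\mathbb E_P\,p_{ij}^\lambda=\infty$ for all $\lambda>0$. Then $A_t=\{\log p_{ij}>t\}$ has $\log P(A_t)=-o(t)$ along a sequence $t\to\infty$. For any $C>0$, the distributions $Q=(1-C/t)P+(C/t)P(\cdot|A_t)\in\mathcal N$ satisfy $D(Q\|P)\to0$ and

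$$
I(Q_{ij})\ge\mathbb E_Q\log p_{ij}-2D(Q\|P)\ge C-o(1).
$$

By (5), the edge weights stay bounded independently of $C$. By (F2), every estimator consistent near $P$ has exponent zero.

### B. Convexity and the Dominant Error

From now on $P$ is Markov on $T_P$. We use the same letter for a node and its variable. A *path* $x-y-z$ is an ordered triple for which $(x,y)$ and $(y,z)$ are distinct edges. Write $J_{xyz}$ for the rate $J_{e,e'}$ with $e=(y,z)$ and $e'=(x,z)$. For $0<\lambda<1$, define

$$
E_{xyz}(\lambda):=-\log\ \inf_V\ \sup_U\ \mathbb E_P\Big[\Big(\frac{U(z|x)}{V(z|y)}\Big)^{\lambda}\Big], \tag{12}
$$

where $V$ ranges over step kernels and $U$ over all kernels. The expectation is convex in $V$ and concave in $U$. It describes a game in which one player predicts $z$ from its true neighbor $y$ and the other predicts it from $x$. By (4), the supremum over $U$ is the integral in (1).

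**Theorem 7 (Error Exponent as a Local Convex Program).**

*(a) The function $E_{xyz}$ is concave, and $J_{xyz}=\sup_{0<\lambda<1}E_{xyz}(\lambda)$.*

*(b) If $e=(y,z)$ and $\mathrm{Path}(e')$ contains $x-y-z$, then $J_{e,e'}\ge J_{xyz}$.*

*Consequently $K_P=\min_{x-y-z}J_{xyz}$, and (1) holds.*

*Proof:* (*Sketch*) For distributions $Q$ of $(x,y,z)$, put

$$
\Delta(Q)=I(Q_{yz})-I(Q_{xz}),\qquad F_\lambda(Q)=D(Q\|P_{xyz})+\lambda\Delta(Q). \tag{13}
$$

The objective in (9) is $\max(F_0,F_1)$. Although $\Delta$ is not convex, in terms of differential entropies

$$
F_1(Q)=-h_Q(y|x,z)-h_Q(x)-h_Q(z|y)-\mathbb E_Q\log p,
$$

and every term is convex. Duality then gives (a). For (b), any information that a distant pair gains over $(x,z)$ violates the Markov property, and it costs at least as much divergence as it saves. See Appendix C for the details. ∎

We also note that the chain rule and the Markov property of $P$ give

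$$
\Delta(Q)=I_Q(y;z|x)-I_Q(x;z|y),\qquad 0\le I_Q(x;z|y)\le D(Q\|P_{xyz}). \tag{14}
$$

### C. A Bound Valid in All Dimensions

One kernel $V$ in (12) controls every non-edge whose path contains $x-y-z$. This makes the error bound uniform in the size of the tree.

**Theorem 8 (High-Dimensional Error Bound).** *Let $\mathcal F$ be a family of Markov chains $x-y-z$ with uniform marginals and densities. Suppose that $\mathcal F$ is compact in total variation, and that for each $\lambda$ the constants in (3) are bounded on $\mathcal F$. Let $0<c<\inf_{\mathcal F}J_{xyz}$. There is an $n_0$, depending only on $\mathcal F$, $c$ and $(m_n)$, such that*

$$
\mathbb P(\hat T\ne T_P)\le d^3e^{-nc}
$$

*for all $n\ge n_0$, all $d$, and all Markov trees whose paths $x-y-z$ have laws in $\mathcal F$.*

The proof is in Appendix D. Thus $\max\{n_0,\ c^{-1}\log(d^3/\delta)\}$ samples suffice for error probability $\delta$. The roughness of the densities affects only $n_0$.

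## VI. Closed-Form Approximations

The Euclidean approximation of [1] is designed for the very noisy regime. The following approximation holds everywhere. For each value of $x$, let $\sigma(x)$ be the largest singular value of the integral operator on $L^2[0,1]$ given by $(y,z)\mapsto\sqrt{p(x,y,z)}$. Define

$$
R_{xyz}:=-\log\int_0^1\sigma(x)^2\,dx.
$$

**Theorem 9 (Singular-Value Formula).** *For every path, $\frac12R_{xyz}\le J_{xyz}\le R_{xyz}$. Hence*

$$
\tfrac12\min_{x-y-z}R_{xyz}\le K_P\le\min_{x-y-z}R_{xyz}.
$$

*Proof:* We work on the three variables and write $D=D(Q\|P)$. By (14),

$$
\tfrac12\big(D+I_Q(y;z|x)\big)\le D+\tfrac12\Delta(Q)\le D+[\Delta(Q)]^+\le D+I_Q(y;z|x).
$$

It remains to show that $\inf_Q\{D+I_Q(y;z|x)\}=R_{xyz}$.

The quantity $I_Q(y;z|x)$ is the minimum of $D(Q\|P')$ over densities $p'=\pi(x)\alpha_x(y)^2\beta_x(z)^2$. Here $\pi$ is a density and $\alpha_x,\beta_x$ are nonnegative unit vectors in $L^2$. For fixed $P'$,

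$$
\min_Q\{D(Q\|P)+D(Q\|P')\}=-2\log\int\sqrt{pp'},
$$

attained at $q\propto\sqrt{pp'}$. Finally,

$$
\int\sqrt{pp'}\le\int\sqrt{\pi(x)}\,\sigma(x)\,dx\le\Big(\int\sigma^2\Big)^{1/2}.
$$

Equality is approached by taking $\pi\propto\sigma^2$ and nearly optimal $\alpha_x,\beta_x$, chosen measurably from a countable dense set. ∎

The formula separates the two ways in which a tree can be hard to learn. Let $\rho^*_{xy}$ be the maximal correlation of $x$ and $y$. Let $s_{yz}\le1$ be the largest singular value of $\sqrt{p(y,z)}$, which equals one exactly when $y$ and $z$ are independent.

**Corollary 10 (Strong and Weak Edges).** $K_P\ge\frac14\min_{x-y-z}\big(1-(\rho^*_{xy})^2\big)\big(1-s_{yz}^2\big)$.

*Proof:* Let $\Pi_y$ be the orthogonal projection onto the unit vector $\sqrt{p(\cdot|y)}$ in $L^2(dz)$. Put $\Lambda_x=\mathbb E[\Pi_y|x]$ and $\bar\Pi=\mathbb E\,\Pi_y$. With $\|\cdot\|_2$ the Hilbert-Schmidt norm,

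$$
\sigma(x)^2=\|\Lambda_x\|_{\rm op}\le\tfrac12\big(1+\|\Lambda_x\|_2^2\big),\qquad \|\bar\Pi\|_2^2\le\|\bar\Pi\|_{\rm op}=s_{yz}^2.
$$

The definition of maximal correlation, applied to each coordinate of $\Pi_y$, gives

$$
\mathbb E\|\Lambda_x\|_2^2\le\|\bar\Pi\|_2^2+(\rho^*_{xy})^2\big(1-\|\bar\Pi\|_2^2\big).
$$

Hence $R_{xyz}\ge1-\int\sigma^2\ge\frac12(1-(\rho^*_{xy})^2)(1-s_{yz}^2)$. Apply Theorem 9. ∎

## VII. Gaussian Trees

Let $P$ be a centered Gaussian tree with $0<|\rho_e|<1$ on every edge. The maximum-likelihood estimator uses the weights $-\frac12\log(1-\hat\rho_e^2)$. By [3, Theorems 1 and 2], its exponent $K_P^{\rm G}$ is the minimum in (11) with $J_{e,e'}$ replaced by

$$
J^{\rm G}_{e,e'}=\inf\{D(Q\|P):Q\text{ centered Gaussian},\ I(Q_e)=I(Q_{e'})\}.
$$

That estimator can be misled only by an atypical sample covariance. The rank estimator can be misled by any atypical dependence. The next theorem shows that none of these additional errors has a smaller exponent.

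**Theorem 11 (No Loss on Gaussian Trees).**

*(a) For every such Gaussian tree, $K_P=K_P^{\rm G}$.*

*(b) Let $0<\alpha\le\beta<1$. Let $\mathcal G$ be the class of centered Gaussian trees on $d$ nodes with arbitrary variances and $\alpha\le|\rho_e|\le\beta$ on every edge. Every estimator $\tilde T$, consistent or not, satisfies*

$$
\inf_{P\in\mathcal G}\ \liminf_{n\to\infty}-\frac1n\log P^n(\tilde T\ne T_P)\ \le\ \inf_{P\in\mathcal G}K_P.
$$

*Proof:* (*Sketch*) The best Gaussian crossover on a path has a Lagrange multiplier in $(1/2,1)$. On this range a stationary point of $F_\lambda$ is a global minimum over all distributions. With Theorem 7(b), this gives (a). The same Gaussian has equal divergence from two members of $\mathcal G$ with different trees, which gives (b). See Appendix E for the details. ∎

## VIII. Extensions to Discrete Distributions

Let $P$ be strictly positive on $\mathcal X^d$, with $\mathcal X$ finite, and Markov on a unique tree. By [1, Theorems 2 and 5], the Chow-Liu exponent is

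$$
K_P^{\rm fin}=\min_{e'\notin\mathcal E_P}\ \min_{e\in\mathrm{Path}(e')}\ \min\{D(Q\|P):I(Q_{e'})\ge I(Q_e)\}.
$$

Define $E_{xyz}(\lambda)=\min_QF_\lambda(Q)$, a convex program for $0\le\lambda\le1$. Put $K^\circ_P=\min_{x-y-z}\max_{0\le\lambda\le1}E_{xyz}(\lambda)$.

**Proposition 12 (Convex Program for Finite Alphabets).** *We have $K_P^{\rm fin}\ge K_P^\circ$. Equality holds if, on some minimizing path, $E_{xyz}$ has a maximizer in $(0,1)$. This is so whenever $P(z|y)=\sum_xP(x|y)U(z|x)$ on that path for some channel $U$.*

*Proof:* Each constrained minimum is at least the finite version of (9). Steps 1 and 3 of Appendix C apply, with convexity supplied by the entropy identity following (13). This proves the inequality.

For $\lambda<1$, $F_\lambda=(1-\lambda)F_0+\lambda F_1$ is strictly convex. It has a unique minimizer $Q_\lambda$, so $E_{xyz}'(\lambda)=\Delta(Q_\lambda)$ by the envelope theorem. At an interior maximizer $\Delta(Q_\lambda)=0$. Then $Q_\lambda$ is feasible and has divergence $K_P^\circ$.

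Under the last condition, $Q=P(x,y)U(z|x)$ has $I_Q(y;z|x)=0$ and $D(Q\|P_{xyz})=I_Q(x;z|y)$. By (14), the nonnegative concave function $E_{xyz}$ vanishes at both endpoints, so it has an interior maximizer. ∎

In particular, the convex program gives the exact exponent of the symmetric star of [1], where $U$ is the identity. No efficiently computable formula covers all cases unless P = NP.

**Theorem 13 (Computational Complexity).** *Given a strictly positive rational Markov chain on $\mathcal X^3$, it is NP-hard to compute $K_P^{\rm fin}$ within additive error $1/|\mathcal X|$.*

The proof is in Appendix F.

A footnote in [1] suggests that its analysis extends directly to countable alphabets. The next example shows that further assumptions are needed there.

**Example 1 (Zero Exponent on a Countable Alphabet).** Take a strictly positive binary Markov chain $x-y-z$ with dependent neighbors. Append to each variable an independent integer $a\ge2$ with probability proportional to $1/(a\log^3a)$. All entropies are finite and the tree is identifiable.

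A fresh integer avoids any $n$ given values with probability at least $c/\log^2n$, for a constant $c>0$. Let $k=\lceil Cn/\log n\rceil$ with $C=H(y)+2$. Consider the event that each of the first $k$ samples carries, at both $x$ and $z$, an integer seen in no other sample at that node. Drawing these samples last shows that its probability is at least $(c/\log^2n)^{2k}=e^{-o(n)}$.

On this event $I(\hat P_{xz})\ge(k/n)\log n\ge C$. Independently, $I(\hat P_{yz})\le H(\hat P_y)\le H(y)+1$ holds through an event that depends only on the $y$-samples and has probability tending to one. The Chow-Liu algorithm therefore has error exponent zero.

## IX. Conclusion, Extensions and Open Problems

We determined the optimal error exponent for nonparametric tree learning and showed that a simple rank estimator attains it. For Markov trees the exponent is local and is given by a convex program. For Gaussian trees it coincides with the parametric exponent.

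Several questions remain. The threshold $n_0$ in Theorem 8 is not explicit, and smoothness assumptions should quantify it. We have not treated distributions with several best trees. Remark 1 concerns non-tree distributions, so the best exponents for Markov trees that violate the moment condition are unknown. It would also be of interest to find graphs with cycles for which a similar convexity holds.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* Ties have probability zero. Let $\iota$ list the indices of the samples that are largest in bins $1,\dots,m-1$ of coordinate $i$, and likewise for $j$. Let $\tau$ be the joint type of the bin labels $(a_k,b_k)$. The pair $(\iota,\tau)$ takes at most $n^{2m}\binom{n+m^2}{m^2}$ values. Fix one, and let $S$ be the set of indices in $\iota$, so that $|S|\le2m$.

Condition on the samples in $S$. If they are compatible with $\iota$, they cut the two axes into intervals $A_1,\dots,A_m$ and $B_1,\dots,B_m$ of positive length. Define the kernel

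$$
U(t|s)=\tau(b|a)\,\frac{r(t)}{r(B_b)}\qquad(s\in A_a,\ t\in B_b).
$$

On the event that the fixed pair $(\iota,\tau)$ occurs,

$$
n\hat I_{ij}=\sum_k\log\frac{\tau(b_k|a_k)}{\tau(b_k)}\le|S|\log n+\sum_{k\notin S}\log\frac{U(x_{k,j}|x_{k,i})}{r(x_{k,j})}+\sum_{k\notin S}\log\frac{r(B_{b_k})}{\tau(b_k)}.
$$

The last sum is at most $|S|$, because $\log v\le v-1$ and $\sum_{k=1}^nr(B_{b_k})/\tau(b_k)=n$. On this event, the exponential in (7) is therefore at most

$$
(en)^{2m}e^{2m\|f\|_\infty}\prod_{k\notin S}e^{f(\mathbf x_k)}\Big(\frac{U(x_{k,j}|x_{k,i})}{r(x_{k,j})}\Big)^\lambda.
$$

Given the samples in $S$, the kernel $U$ is fixed, so the product has expectation at most one by (6). Summing over $(\iota,\tau)$ proves the bound. Finally, $\log\Gamma_n\le2m\log(en^2)+m^2\log(e+en/m^2)=o(n)$. ∎

*Proof of Lemma 2:* In each coordinate, fewer than $L$ bins contain samples from more than one grid interval. Each bin has at most $2n/m$ samples. The empirical entropy of the grid label given the bin label is thus at most $2L\log L/m$. Now use $I(g;g')\le I(b;b')+H(g|b)+H(g'|b')$ for the grid labels $g,g'$ and bin labels $b,b'$. ∎

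*Proof of Lemma 3:* The left side of (8) is finite, by (5) and the lower bound on $r$. Applying (2) to $f+\lambda\log(q(x_j|x_i)/r(x_j))$ shows that it is at least the supremum.

For the converse, define the seminorm $\|g\|_*=\sup_U\mathbb E_P[\,|g|(U/r)^\lambda]$. Fix $\lambda'\in(\lambda,1)$ and put $\kappa=\lambda'/(\lambda'-\lambda)$. Hölder's inequality and (3) give

$$
\|g\|_*\le C\|g\|_{L^\kappa(P)}. \tag{15}
$$

Let

$$
f_0=\log\frac qp-\lambda\log\frac{q(x_j|x_i)}{r(x_j)},
$$

with $f_0=-\infty$ where $q=0$. Then $f_0\in L^1(Q)$, and $\mathbb E_Qf_0$ is the left side of (8). By Jensen's inequality,

$$
\|e^{f_0}\|_*=\sup_U\ \mathbb E_Q\Big[\Big(\frac{U(x_j|x_i)}{q(x_j|x_i)}\Big)^\lambda\Big]\le1.
$$

Let $f_B$ be $f_0$ clipped to $[-B,B]$. Since $e^{f_B}\le e^{f_0}+e^{-B}$, we have $\|e^{f_B}\|_*\le1+Ce^{-B}$. Also $\mathbb E_Qf_B\to\mathbb E_Qf_0$ as $B\to\infty$.

Choose continuous $g_l\to f_B$ almost everywhere, with $|g_l|\le B$. By (15) and bounded convergence, $\|e^{g_l}\|_*\to\|e^{f_B}\|_*$ and $\mathbb E_Qg_l\to\mathbb E_Qf_B$. Each function $g_l-\log\|e^{g_l}\|_*$ forms a certificate with $r$. This proves (8).

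For (a), take $r=(1-\delta)q_j+\delta$, so that $D(Q_j\|r)\le-\log(1-\delta)$, and let $\delta\to0$. For (b), $I(Q_e)$ is weakly lower semicontinuous on $\mathcal D$ by (F3), and so is $D(Q\|P)-\frac12I(Q_e)$ by (a). These give the two inequalities needed. ∎

## Appendix B: Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4:* If $\psi$ is bounded with period one and $g\in L^1[0,1]$, then

$$
\int_0^1g(u)\,\psi(N(u+s))\,du\to\int_0^1g\int_0^1\psi\quad\text{uniformly in }s. \tag{16}
$$

This is clear for step functions $g$ and extends by density.

Let $e'=(i,j)$. Choose a positive two-valued function $\phi$ of period one with $\int_0^1\phi=1$ and $\int_0^1\phi\log\phi=t$. Put $\phi_N=\phi(N(x_i+x_j))$ and $q^N=q\phi_N/Z_N$, where $Z_N$ normalizes. Then $Q^N\in\mathcal N$, and $Z_N\to1$ by (16).

If a node set $A$ omits $i$ or $j$, integrate over that coordinate first. By (16), $q_A^N/q_A\to1$ $Q$-almost everywhere. This ratio is bounded above and away from zero, uniformly in $N$. On the other hand, $q^N_{e'}=q_{e'}\phi_N/Z_N$.

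Therefore the information density of $Q^N_e$ is that of $Q_e$, plus a bounded term tending to zero almost everywhere, plus $\log\phi_N$ when $e=e'$. Likewise $\log(q^N/p)=\log(q/p)+\log\phi_N-\log Z_N$. Integrate against $q^N$ and apply (16) with $\psi=\phi$ and $\psi=\phi\log\phi$. ∎

*Proof of Theorem 5:* There are four steps.

*Step 1: The two infima agree.* Clearly (9) is at most the right side of (10). Given $Q\in\mathcal D$, clip $dQ/dP$ to $[1/k,k]$ and normalize. By dominated convergence, the resulting $Q^k\in\mathcal N$ converge to $Q$ in total variation, and $D(Q^k\|P)\to D(Q\|P)$. By Lemma 3(b), the infimum in (9) may be restricted to $\mathcal N$. For $Q\in\mathcal N$, apply Lemma 4 with any $t>[I(Q_e)-I(Q_{e'})]^+$. This proves (10).

If $J_{e,e'}=0$, there are feasible $Q^k$ in (10) with $D(Q^k\|P)\to0$. Pinsker's inequality and Lemma 3(b) then give $I(P_{e'})\ge I(P_e)$. This proves positivity.

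*Step 2: Upper bound on the probability.* Fix $c<J_{e,e'}$. The probability measures on $[0,1]^d$ form a weakly compact set. It therefore suffices to find, for each such measure $Q$, a neighborhood $G$ with

$$
\mathbb P\big(\{\hat P\in G\}\cap\mathcal C_{e,e'}\big)\le e^{-nc+o(n)}. \tag{17}
$$

If $D(Q\|P)>c$, (F1) gives a continuous $f$ with $\mathbb E_Pe^f\le1$ and $\mathbb E_Qf>c$. Take $G=\{Q':\mathbb E_{Q'}f>c\}$ and apply Markov's inequality.

Otherwise $Q\in\mathcal D$, and by (9) some $\lambda\in(0,1)$ satisfies

$$
D(Q\|P)-\lambda I(Q_{e'})+\lambda I(Q_e)>c.
$$

Lemma 3(a) and (F3) give a $\lambda$-certificate $(f,r)$ for $e'$, with $f$ continuous, and an $L$ such that $\mathbb E_Qf+\lambda I^L(Q_e)>c$. This inequality persists on a neighborhood $G$ of $Q$. On the event in (17), Lemma 2 yields

$$
\frac1n\sum_kf(\mathbf x_k)+\lambda\hat I_{e'}\ge c-\frac{4L\log L}m.
$$

Lemma 1 and Markov's inequality now give (17).

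*Step 3: Consistency.* Lemma 2, the law of large numbers and (F3) show that $\hat I_e\ge I(P_e)-\epsilon$ with probability tending to one. By Lemma 3(a), some $\frac12$-certificate for $e$ has $\mathbb E_Pf\ge-\frac12I(P_e)-\epsilon$. By Lemma 1, $\frac1n\sum_kf(\mathbf x_k)+\frac12\hat I_e\le\epsilon$ with probability tending to one. The law of large numbers then gives $\hat I_e\le I(P_e)+6\epsilon$ with probability tending to one. Every $Q\in\mathcal N$ satisfies the moment condition, so the same argument applies under $Q$.

*Step 4: Lower bound on the probability.* If $Q$ is feasible in (10), Step 3 gives $Q^n(\mathcal C_{e,e'})\to1$. Apply (F2) and take the infimum. ∎

## Appendix C: Proof of Theorem 7

In Steps 1 and 2, $P$ and $Q$ are distributions of $(x,y,z)$. This does not change $J_{xyz}$, since marginalization does not increase divergence and extension by $P(\cdot|x,y,z)$ preserves it.

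*Step 1: Convexity.* Write $h_Q(z|x)=-\mathbb E_Q\log q(z|x)$, so that $\Delta(Q)=h_Q(z|x)-h_Q(z|y)$. For $0<\lambda<1$ and a step kernel $V$, put

$$
\Psi(Q,V)=D(Q\|P)+\lambda h_Q(z|x)+\lambda\,\mathbb E_Q\log V(z|y).
$$

By (8) with $r\equiv1$, $\Psi(\cdot,V)$ is convex and weakly lower semicontinuous on $\mathcal D$.

We have $\sup_V\mathbb E_Q\log V(z|y)=-h_Q(z|y)$. Indeed, nonnegativity of divergence gives one inequality. For the other, take the quantized conditional density of $Q$, mix it with a small multiple of the uniform density, and use (F3).

Hence $F_\lambda=\sup_V\Psi(\cdot,V)$ is convex, and so are the pointwise limits $F_0$ and $F_1$. By (F4),

$$
J_{xyz}=\inf_Q\max(F_0,F_1)=\max_{0\le\lambda\le1}\ \inf_QF_\lambda(Q).
$$

The function $\lambda\mapsto\inf_QF_\lambda$ is concave, and it is nonnegative on $[0,1]$ by (14). Its maximum therefore equals its supremum over $(0,1)$.

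*Step 2: The dual formula.* Fix $\lambda\in(0,1)$. We show that $\inf_QF_\lambda=E_{xyz}(\lambda)$. First,

$$
\inf_Q\Psi(Q,V)=-\log\sup_U\mathbb E_P\big[(U/V)^\lambda\big]. \tag{18}
$$

The inequality $\ge$ is (2) with $g=\lambda\log(q(z|x)/V(z|y))$. For the reverse, take $q\propto p\,(U/V)^\lambda$, which lies in $\mathcal D$ by (3), and use $h_Q(z|x)\le-\mathbb E_Q\log U(z|x)$. Thus $E_{xyz}(\lambda)=\sup_V\inf_Q\Psi\le\inf_QF_\lambda$.

Now let $c<\inf_QF_\lambda$. Inequality (5), with $\lambda'\in(\lambda,1)$, gives

$$
\Psi(Q,V)\ge(1-\lambda/\lambda')D(Q\|P)-C_V
$$

for a constant $C_V$. By (F1) and lower semicontinuity, the sets $\{Q\in\mathcal D:\Psi(Q,V)\le c\}$ are compact. Their intersection over all $V$ is empty. So there are $V_1,\dots,V_k$ with $\max_l\Psi(Q,V_l)>c$ for every $Q\in\mathcal D$.

By (F4), some convex combination satisfies $\sum_l\theta_l\Psi(\cdot,V_l)\ge c$. By concavity of the logarithm, the step kernel $V=\sum_l\theta_lV_l$ has $\Psi(\cdot,V)\ge c$. Hence $E_{xyz}(\lambda)\ge c$ by (18). This proves (a).

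*Step 3: Locality.* Let $e'=(u,w)$ have path $u\cdots x-y-z\cdots w$, where $u=x$ or $w=z$ is allowed. Under $P$, $u$ depends on $(x,y,z)$ only through $x$, and $w$ depends on $(u,x,y,z)$ only through $z$. The chain rule for divergence gives

$$
D(Q\|P)\ge D(Q_{xyz}\|P_{xyz})+I_Q(u;z|x)+I_Q(u;w|z).
$$

The chain rule for mutual information gives

$$
I_Q(u;w)\le I_Q(u;z)+I_Q(u;w|z)\le I_Q(x;z)+I_Q(u;z|x)+I_Q(u;w|z).
$$

Since $v+[a-v]^+\ge[a]^+$ for $v\ge0$, it follows that

$$
D(Q\|P)+\big[I(Q_{yz})-I(Q_{uw})\big]^+\ge D(Q_{xyz}\|P_{xyz})+[\Delta(Q_{xyz})]^+\ge J_{xyz}.
$$

This proves (b). Every edge in $\mathrm{Path}(e')$ is adjacent to another edge of that path. Hence (11) reduces to $\min_{x-y-z}J_{xyz}$, and (4) gives (1). ∎

## Appendix D: Proof of Theorem 8

Fix $c'$ with $c<c'<\inf_{\mathcal F}J_{xyz}$. By Theorem 7(a), each member of $\mathcal F$ has a $\lambda\in(0,1)$ and a step kernel $V$ with

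$$
\sup_U\ \mathbb E\big[(U(z|x)/V(z|y))^\lambda\big]<e^{-c'}. \tag{19}
$$

For members $p,p'$ of $\mathcal F$ and $\lambda'\in(\lambda,1)$, Hölder's inequality gives

$$
\int|p-p'|\,U^\lambda\le\|p-p'\|_1^{1-\lambda/\lambda'}\Big(2\sup_{\mathcal F}M_{xz}(\lambda')\Big)^{\lambda/\lambda'}.
$$

So (19) persists on a neighborhood in $\mathcal F$. By compactness, finitely many pairs $(\lambda,V)$ serve the whole family. Let $L$ be a common grid size for them, and choose $\delta>0$ with $c'+\log(1-\delta)>c$.

Consider $e=(y,z)$ and $e'=(u,w)$ as in Step 3 of Appendix C, with the pair $(\lambda,V)$ that serves $x-y-z$. Let $\hat\mu$ be the histogram density of the $z$-samples on the $L$ intervals, and put $\mu=(1-\delta)\hat\mu+\delta$. The empirical conditional distribution maximizes the likelihood, so

$$
I^L(\hat P_{yz})\ge\frac1n\sum_k\log\frac{V(z_k|y_k)}{\mu(z_k)}+\log(1-\delta). \tag{20}
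$$

There are at most $(n+1)^L$ possible values of $\mu$. Fix one. Let $r$ be the density of $w$ when $z\sim\mu$ and $w\sim P(\cdot|z)$. The marginals of $P$ are uniform, so $r\ge\delta$. Put

$$
f=c'+\lambda\log\frac{\mu(z)}{V(z|y)}.
$$

We claim that $(f,r)$ is a $\lambda$-certificate for $(u,w)$. Given a kernel $U$, define

$$
\tilde U(z|x)=\mu(z)\iint\frac{U(w|u)}{r(w)}\,P(du|x)\,P(dw|z).
$$

This is a kernel, by the definition of $r$. Condition on $(x,y,z)$ and use the Markov property, Jensen's inequality and (19):

$$
\mathbb E_P\Big[e^f\Big(\frac{U(w|u)}{r(w)}\Big)^\lambda\Big]\le e^{c'}\,\mathbb E_P\Big[\Big(\frac{\tilde U(z|x)}{V(z|y)}\Big)^\lambda\Big]\le1.
$$

If $\mathcal C_{e,e'}$ occurs with this value of $\mu$, then Lemma 2 and (20) give

$$
\frac1n\sum_kf(\mathbf x_k)+\lambda\hat I_{e'}\ge c'+\log(1-\delta)-\frac{4L\log L}m.
$$

The norm $\|f\|_\infty$ is at most a constant $B$ that depends only on $\mathcal F$ and $c$. By Lemma 1,

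$$
\mathbb P(\mathcal C_{e,e'})\le(n+1)^L\,\Gamma_n\,e^{2mB}\exp\Big(-n\Big[c'+\log(1-\delta)-\frac{4L\log L}m\Big]\Big).
$$

The right side does not depend on $d$ or on the tree, and it is at most $e^{-nc}$ for large $n$. There are fewer than $d^3$ pairs $(e,e')$. ∎

## Appendix E: Proof of Theorem 11

We use the original Gaussian coordinates. Consider a path $x-y-z$. After a change of sign we may assume that $x$ and $y$ are positively correlated under $P$.

*Step 1: A stationary Gaussian.* Minimize $D(Q\|P)$ over nondegenerate centered Gaussians on $(x,y,z)$ satisfying $\rho_{xz}=\rho_{yz}$. The divergence has compact sublevel sets in the positive definite cone, so a minimizer $Q$ exists. Let $\Sigma$ be its covariance, $\rho$ the common correlation, and $\gamma$ its correlation between $x$ and $y$. The constraint has nonzero derivative in $\Sigma_{xz}$, so

$$
\Sigma_P^{-1}-\Sigma^{-1}=\nu\,\nabla(\rho_{xz}-\rho_{yz})\quad\text{for some }\nu\in\mathbb R.
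$$

If $\rho=0$, both inverse matrices have a zero $(x,z)$ entry. This forces $\nu=0$ and $Q=P$, which violates the constraint. Hence $\rho\ne0$.

On Gaussians, the gradient of $\Delta$ at $Q$ is $\frac{\rho}{1-\rho^2}\nabla(\rho_{yz}-\rho_{xz})$. So $Q$ is stationary for $F_\lambda$ among Gaussians, for some real $\lambda$. The derivative of a Gaussian entropy $-\mathbb E\log q_A$ may be computed with the integrand held fixed. Therefore the derivative of $F_\lambda$ at $Q$ is that of the expectation of

$$
g=\log\frac qp-\lambda\log\frac{q(z|x)}{q(z|y)}.
$$

This function is a constant plus a quadratic form, and stationarity makes the form vanish. Since $\Delta(Q)=0$, taking expectations under $Q$ gives $g\equiv D(Q\|P)$.

*Step 2: The multiplier.* Scale the variables to have unit variance under $Q$. The coefficients of $xy$ and $xz$ in $\log q$ are, respectively,

$$
\frac{\gamma-\rho^2}{(1-\gamma)(1+\gamma-2\rho^2)}\qquad\text{and}\qquad\frac{\rho}{1+\gamma-2\rho^2}.
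$$

The first denominator is $\det\Sigma>0$. As $g$ is constant, the first coefficient equals that of $xy$ in $\log p$, which is positive. Hence $\rho^2<\gamma<1$.

There is no $xz$ term in $\log p$, and its coefficient in $\log q(z|x)$ is $\rho/(1-\rho^2)$. Therefore

$$
\lambda=\frac{1-\rho^2}{1+\gamma-2\rho^2}\in\Big(\frac12,1\Big).
$$

*Step 3: Global optimality.* Let $Q'$ be any distribution with $D(Q'\|P)<\infty$. It has finite second moments by (2). Substituting $g\equiv D(Q\|P)$ into (13) gives

$$
F_\lambda(Q')=D(Q\|P)+D(Q'\|Q)-\lambda\,\mathbb E_{Q'}\log\frac{q'(z|x)}{q(z|x)}+\lambda\,\mathbb E_{Q'}\log\frac{q'(z|y)}{q(z|y)}.
$$

Both expectations are conditional divergences and lie in $[0,D(Q'\|Q)]$. Since $0<\lambda<1$,

$$
D(Q'\|P)+[\Delta(Q')]^+\ge F_\lambda(Q')\ge D(Q\|P).
$$

Thus the infimum in (9) is attained at the Gaussian $Q$, and $J=J^{\rm G}$ on every path of length two. Clearly $J^{\rm G}_{e,e'}\ge J_{e,e'}$ for all pairs. Theorem 7 now gives (a).

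*Step 4: The minimax bound.* Let $P_0\in\mathcal G$, and take a path with $J_{xyz}=K_{P_0}$. Form $P\in\mathcal G$ from this three-node chain, with the sign convention above, by attaching every other node to $z$ with correlation $\alpha$. Extend $Q$ by the same conditional laws given $z$.

Let $\theta$ be the ratio of the standard deviations of $x$ and $y$ under $Q$. The map $(x,y)\mapsto(\theta y,x/\theta)$ preserves $Q$, because $\rho_{xz}=\rho_{yz}$. It sends $P$ to some $P'\in\mathcal G$ with $T_{P'}\ne T_P$. Hence $D(Q\|P')=D(Q\|P)=K_{P_0}$.

For each $n$, one of the events $\{\tilde T\ne T_P\}$ and $\{\tilde T\ne T_{P'}\}$ has $Q^n$-probability at least $1/2$. The same event does so infinitely often. By (F2), the lower limit of the exponent is at most $K_{P_0}$ at $P$ or at $P'$. This proves (b). ∎

## Appendix F: Proof of Theorem 13

Given a bipartite graph $G\subset[k]^2$, let $\beta$ be the largest size of a rectangle $A\times B\subset G$. Computing $\beta$ is NP-hard [19]. We may assume that $k$ is large and that $G$ is not itself a rectangle.

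Let $\xi$ be uniform on $[k^3]$, and let $(b,c)$ be independent of $\xi$ and uniform on $G$. The law $P^0$ of $(x,y,z)=(\xi,(\xi,b),c)$ is a Markov chain. It is uniform on a set $\Omega$ of size $k^3|G|$.

Embed the three variables in an alphabet of size $k^4$. Obtain $P$ by mixing each of $P^0(y)$, $P^0(x|y)$ and $P^0(z|y)$ with the uniform distribution, which receives weight $\epsilon=2^{-k^{20}}$. Undefined conditionals are taken to be uniform. Then $P$ is strictly positive, has dependent neighbors, and has polynomial description length. It is within $3\epsilon$ of $P^0$ in total variation. We claim that

$$
K_P^{\rm fin}=\log(|G|/\beta)+O(k^{-4}). \tag{21}
$$

Distinct values of $\log\beta$ differ by at least $k^{-2}$, so (21) proves the theorem.

For the upper bound, condition $P^0$ on $(b,c)$ lying in a largest rectangle. The result has $I(x;z)=I(y;z)=0$, and its divergence from $P$ is at most $\log(|G|/\beta)-3\log(1-\epsilon)$.

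For the lower bound, let $Q$ attain $K_P^{\rm fin}\le3\log k$. Since $P(\Omega^c)\le3\epsilon$, data processing gives $Q(\Omega^c)=O(k^{-20}\log k)$. Passing to $Q'=Q(\cdot|\Omega)$ therefore changes every entropy by $O(k^{-18})$. Also,

$$
D(Q\|P)\ge-\log\max P-H(Q)\ge\log(k^3|G|)-H(Q')-O(k^{-18}). \tag{22}
$$

There are two possible crossovers.

If $I_Q(x;z)\ge I_Q(x;y)$, then $H_{Q'}(\xi|c)=O(k^{-18})$. Hence $H(Q')\le\log|G|+O(k^{-18})$, and (22) gives $D(Q\|P)\ge3\log k-O(k^{-18})>\log(|G|/\beta)$.

If $I_Q(x;z)\ge I_Q(y;z)$, then $I_{Q'}(b;c|\xi)=O(k^{-18})$. Let $\eta_\xi$ be the mass that $Q'_{b|\xi}\otimes Q'_{c|\xi}$ places outside $G$. Since $Q'_{bc|\xi}$ is supported on $G$, its mutual information is at least $-\log(1-\eta_\xi)\ge\eta_\xi$. By Markov's inequality, $\eta_\xi<k^{-12}$ outside a set of values of $\xi$ with probability $O(k^{-6})$.

For the remaining $\xi$, the values of $b$ and of $c$ with conditional probability at least $k^{-6}$ form a rectangle in $G$. This rectangle carries all but $2k^{-5}$ of the conditional mass. Consequently $H_{Q'}(b,c|\xi)\le\log\beta+O(k^{-4})$. Together with $H_{Q'}(\xi)\le3\log k$ and (22), this proves (21). ∎
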